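# Sharp Round Thresholds for Decentralized Linear Regression with Compositional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Chao, Huang and Ma (2023) fit the penalized log-contrast model on a chain of $K$ machines by a Group ADMM algorithm, DSGCDMM, and prove that its residuals vanish. We determine how many rounds it needs to be as accurate as the pooled estimator. We assume a fixed dimension, i.i.d. sub-Gaussian covariates, Gaussian errors, nonrandom penalty weights, exact local solves, and $n=K^{b+o(1)}$ observations. For $2<b<4$ the threshold is
$$L_*=\frac{\sqrt{(b-2)\{(\kappa-1)b+2\}}}{4\pi}\,K\log K,$$
where $\kappa$ is the condition number of the design on the zero-sum subspace. Below $L_*$, the risk relative to pooling diverges for every constant ADMM parameter, provided the $L_1$ penalty is at most of the usual LASSO order. Above $L_*$, an explicit parameter makes the relative risk tend to one, provided the $L_1$ penalty is negligible. With a negligible penalty and any $b>2$, starting from local least squares reduces the scale to $K\sqrt{\log K}$, and the best relative risk converges to an average of theta functions. Without the $L_1$ penalty, an increasing parameter and an averaged local start need only $K-2$ rounds.

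## 1 Introduction

A composition carries only relative information, so regression on it is usually carried out through a log-contrast (Aitchison and Bacon-Shone, 1984). Let $Z\in\mathbb R^{n\times p}$ contain log-proportions, let $V\in\mathbb R^{n\times q}$ contain other covariates, and put $\Pi=(Z,V)$ and $d=p+q$. In the symmetric form of Lin et al. (2014), the model is
$$Y=\Pi\zeta_0+\epsilon,\qquad C^\top\zeta_0=0,\qquad C=(\mathbf 1_p^\top,\mathbf 0_q^\top)^\top. \tag{1}$$

Chao et al. (2023) distribute the rows of (1) over a chain of $K$ machines. Their algorithm DSGCDMM adds an $L_1$ penalty and local zero-sum multipliers to the Group ADMM of Elgabli et al. (2020). Their Theorem 4.1 shows that the residuals and the optimality gap tend to zero, but gives no rate. The remark after it leaves the statistical comparison with the pooled estimator open.

Decentralized ADMM has been studied closely as an optimization method. Shi et al. (2014) proved linear convergence for smooth, strongly convex losses. Iutzeler et al. (2016) and França and Bento (2017) computed exact asymptotic rates on a fixed graph, and the latter related ADMM to lifted Markov chains. Scaman et al. (2017) proved lower bounds for first-order methods on worst-case losses. On the statistical side, Ji et al. (2021) obtained error bounds for a penalty-based consensus LASSO, and Berthier et al. (2020) showed that time-varying momentum averages i.i.d. values on lattices at the optimal rate.

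However, these results do not identify the round at which DSGCDMM becomes efficient. An asymptotic rate describes the slowest mode of the iteration, and that mode may already be smaller than the statistical error. In the other direction, the output after $L$ rounds depends on at most $2L+1$ machines, which forces only about $K/2$ rounds.

In this paper, under the assumptions of Section 2.2, we find the threshold and its constant when $n=K^{b+o(1)}$ with $2<b<4$. This range contains the two larger simulated networks of Chao et al., for which $\log n/\log K$ is about $2.65$ and $2.30$. The threshold is not set by the slowest mode. It comes from a bias of order $1/K$ that the two end machines create when the algorithm starts from zero.

We then determine exactly what a local start gains when the $L_1$ penalty is negligible. The resulting scale $K\sqrt{\log K}$ has a precedent in Diaconis et al. (2000), who found it for the $\chi^2$ mixing time of an optimally tuned lifted walk on a path. Here we obtain the whole limiting risk curve for the constrained regression algorithm with random designs.

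Section 2 describes the algorithm and the assumptions. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 A General Framework

### 2.1 The Decentralized Algorithm

Let $K$ be even, and let machine $k$ hold $m=n/K$ rows $(Y_k,\Pi_k)$. Put $H_k=\Pi_k^\top\Pi_k/m$ and
$$Q_k(\zeta)=\frac1{2m}\|Y_k-\Pi_k\zeta\|^2+\lambda\|\omega_k\circ\zeta\|_1 .$$
Odd machines are *heads* and even machines are *tails*. In round $l$, first the heads and then the tails compute
$$\zeta_k^l=\operatorname*{argmin}_\zeta\Big\{Q_k(\zeta)+\mu_k^{l-1}C^\top\zeta+\frac\rho2(C^\top\zeta)^2+\langle\gamma_k^{l-1}-\gamma_{k-1}^{l-1},\zeta\rangle+\frac\rho2\sum_{j\sim k}\|\zeta-\zeta_j\|^2\Big\}. \tag{2}$$
Here $\zeta_j$ is the latest iterate of neighbor $j$, and $\gamma_0=\gamma_K=0$. The multipliers start at zero and are updated by
$$\mu_k^l=\mu_k^{l-1}+\rho\,C^\top\zeta_k^l,\qquad \gamma_k^l=\gamma_k^{l-1}+\rho(\zeta_k^l-\zeta_{k+1}^l).$$
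The output is $\zeta_K^L$. As in the convergence theorem of Chao et al., (2) is solved exactly.

DSGCDMM uses the *zero start* $\zeta_k^0=0$. We also study the *local start* $\zeta_k^0=\tilde\zeta_k$, the zero-sum least squares estimator on machine $k$.

### 2.2 Assumptions and Relative Risk

The following conditions hold throughout.

- **(A1)** The dimensions $p\ge2$ and $q$ are fixed. The rows of $\Pi$ are i.i.d. from a fixed sub-Gaussian law with second moment matrix $H\succ0$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $\Pi$.
- **(A2)** $K\to\infty$ and $\log n/\log K\to b\in(2,\infty)$.
- **(A3)** The parameter $\lambda$ and the weights $\omega_k$ are nonrandom.

Logistic-normal compositions have sub-Gaussian logarithms, so (A1) allows them. Put $\bar\lambda=\lambda\max_{k,j}\omega_{k,j}$. We call the penalty *negligible* if $\bar\lambda=O(n^{-1/2-\delta})$ for some $\delta>0$. The notation $\tilde O$ hides a fixed power of $\log K$, and $c_0,c_1$ are positive constants that may change from line to line.

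Let $P$ be the orthogonal projector onto $C^\perp$, and let $G$ be the restriction of $PHP$ to $C^\perp$. Its eigenvalues are $h_1\le\dots\le h_{d-1}$, and $\kappa=h_{d-1}/h_1$. Pooled zero-sum least squares has prediction risk asymptotic to $\sigma^2(d-1)/n$. We therefore define the relative risk
$$\mathcal E(L,\rho)=\frac{n}{\sigma^2(d-1)}\sup_{\zeta_0\in C^\perp,\ \|\zeta_0\|\le1}\mathbb E\big[\|\zeta_K^L-\zeta_0\|_H^2\mid\Pi\big],\qquad \|x\|_H^2=x^\top Hx.$$

Write $N=K-1$ and $\xi_j=\pi j/N$ for $j\in\mathbb Z/2N\mathbb Z$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\max_k\|H_k-H\|=\tilde O(m^{-1/2}),\qquad \max_j\Big\|\frac1N\sum_{k=1}^K(H_k-H)\cos\{\xi_j(K-k)\}\Big\|=\tilde O(n^{-1/2}). \tag{3}$$
All results below hold along every sequence of designs satisfying (3), and hence in probability.

## 3 Convergence Analysis

We first bound how far information travels. This bound allows an $L_1$ penalty of any size.

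**Lemma 1.** *For either start, any $\lambda\ge0$, $0<\rho\le K$, $L\le K^3$ and all large $K$,*
$$\mathcal E(L,\rho)\ge\frac{c_0K}{\log K+\sqrt{\rho L\log K}} .$$

Thus, if $\rho$ stays fixed, as with the value $10^{-3}$ used by Chao et al., bounded relative risk requires at least order $K^2/\log K$ rounds. Our main theorem gives the exact limit of tuning $\rho$.

**Theorem 3.1.** *Consider the zero start with $2<b<4$, and put*
$$L_*=\frac{\sqrt{(b-2)\{(\kappa-1)b+2\}}}{4\pi}\,K\log K,\qquad \rho_*=\frac{2h_1L_*}{\log n}.$$

1. *If $\bar\lambda=\tilde O(n^{-1/2})$ and $\limsup L/L_*<1$, then $\inf_{\rho>0}\mathcal E(L,\rho)\to\infty$.*
2. *If the penalty is negligible and $L/L_*\to\ell\in(1,\infty)$, then $\mathcal E(L,\rho_*)\to1$.*

**Remark.** The proof shows where the constant comes from. In an eigendirection with eigenvalue $h$, the initial error decays like $e^{-t}$, where $t\approx hL/\rho$. This forces $h_1L/\rho\ge(\frac12-o(1))\log n$.

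The end machines have one neighbor each, so they leave the starting point faster than the others. The imbalance excites the second spatial harmonic with amplitude about $1/K$. This harmonic decays like $e^{-\alpha}$, where $\alpha(t-\alpha)\approx(2\pi L/K)^2$. Requiring $e^{-\alpha}/K\le n^{-1/2}$ at the largest eigenvalue gives $L_*$.

The local start removes this bias, but it still cannot reach order $K$. Let $\vartheta(x)=\sum_{j\in\mathbb Z}e^{-xj^2}$.

**Theorem 3.2.** *Consider the local start with a negligible penalty and any $b>2$. If $L/(K\sqrt{\log K})\to\ell\in(0,\infty)$, then*
$$\inf_{\rho>0}\mathcal E(L,\rho)\longrightarrow\frac1{d-1}\sum_{i=1}^{d-1}\vartheta\Big(\frac{4\pi^2\ell^2h_1}{h_i}\Big).$$

The limit exceeds one for every $\ell$. It tends to one as $\ell\to\infty$ and to infinity as $\ell\to0$. Once $\rho$ may vary with the round, one can come within a factor of two of the bound $K/2$.

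**Theorem 3.3.** *Let $\lambda=0$ and $b>2$. Start tail $k$ at $(\tilde\zeta_{k-1}+\tilde\zeta_k)/2$, and use $\rho_l=Ml(l+1)$ in round $l$. If $M$ is large enough, depending only on $K$ and $H$, the relative risk after $K-2$ rounds tends to one.*

For large $M$, this schedule reduces the algorithm to polynomial gossip of the kind introduced by Berthier et al. (2020).

## 4 Concluding Remarks

With a negligible penalty and $2<b<4$, DSGCDMM with its best constant parameter becomes efficient at $L_*\asymp K\log K$ rounds. A local start changes the scale to $K\sqrt{\log K}$, and the modification in Theorem 3.3 reaches order $K$.

Several cases remain open. For the zero start with $b\ge4$, oscillating and second-order terms reach the statistical error, and we do not determine the threshold. Our upper bounds need a negligible penalty, so they do not address variable selection. Data-dependent weights, growing dimension and truncated coordinate descent are not covered. Finally, the results are asymptotic, and we make no numerical prediction for moderate $K$.

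## Appendix A. Proof of Lemma 1

We use the Douglas–Rachford variables of ADMM (Eckstein and Bertsekas, 1992). For an edge $e$ with head $k$ and tail $k'$, sign its multiplier so that $\gamma_e^l=\gamma_e^{l-1}+\rho(\zeta_k^l-\zeta_{k'}^l)$. Put
$$v_e^l=\zeta_{k'}^l+\gamma_e^l/\rho,\qquad w_e^l=\zeta_{k'}^l-\gamma_e^l/\rho .$$
In round $l$, the *incoming* vector on $e$ is $a_e=w_e^{l-1}$ at the head and $a_e=v_e^l$ at the tail. A machine with new iterate $\zeta$ has *outgoing* vector $a_e'=2\zeta-a_e$. The algorithm becomes
$$\begin{gathered}0\in\partial Q_k(\zeta_k^l)+\mu_k^lC+\rho\sum_{e\ni k}(\zeta_k^l-a_e),\\ v_e^l=\tfrac12(v_e^{l-1}+a_e')\ \text{ at heads},\qquad w_e^l=a_e'\ \text{ at tails},\end{gathered}\tag{4}$$
with $v^0=w^0$.

By (3), $h_-I\preceq H_k\preceq h_+I$ for constants $h_\pm>0$. Let $A$ be a large constant, and put
$$r=\big\lceil A(\log K+\sqrt{\rho L\log K})\big\rceil,\qquad \Delta=\sigma/\sqrt{mrh_+}.$$
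Fix a unit vector $\mathbf e\in C^\perp$ and compare two runs with the same errors. In the first, every machine has coefficient $\Delta\mathbf e$. In the second, the machines with $k\le K-r$ have coefficient zero instead. We claim that the two outputs differ by at most $\Delta/2$.

If $L<\log K$, the outputs coincide, because $r\ge2L+1$. Otherwise let $x,\mu,a,a',v,w$ denote differences between the runs. Strong convexity, (4), and the identity $4\langle x-a,x\rangle=\|a'\|^2-\|a\|^2$ give
$$\frac{h_-}2\|x_k^l\|^2+\frac\rho4\sum_{e\ni k}(\|a_e'\|^2-\|a_e\|^2)+\frac{(\mu_k^l)^2-(\mu_k^{l-1})^2}{2\rho}\le c_1\Delta^2\mathbf 1_{k\le K-r}. \tag{5}$$

We now use exponential weights, following Davies (1987). Put $\phi=\sqrt A\log K/r$ and $W_k=e^{-\phi(K-k)}$, and give each edge the weight $W_e$ of its tail. Since $|W_e-W_k|\le2\phi W_k$ and $a_e+a_e'=2x_k^l$,
$$\frac\rho4|W_e-W_k|\,\big|\|a_e'\|^2-\|a_e\|^2\big|\le\frac{h_-}8W_k\|x_k^l\|^2+\varkappa\,\frac\rho4W_e(\|a_e\|^2+\|a_e'\|^2).$$
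Here $\varkappa=48\rho\phi^2/h_-\le48\log K/(Ah_-L)\le1/2$.

Let $\mathcal N(a)=\frac\rho4\sum_eW_e\|a_e\|^2$. Multiply (5) by $W_k$ and sum over the heads, or over the tails. If $\mathcal M^l$ is the sum of $W_k(\mu_k^l)^2/(2\rho)$ over that group, then
$$\frac{h_-}4\sum_kW_k\|x_k^l\|^2+(1-\varkappa)\mathcal N(a')+\mathcal M^l\le(1+\varkappa)\mathcal N(a)+\mathcal M^{l-1}+S, \tag{6}$$
where $S=c_1Ke^{-\phi r}\Delta^2$.

Put $E_l=2\mathcal N(v^l)+\mathcal M^l_{\rm head}+\mathcal M^{l-1}_{\rm tail}$, with $\mathcal M^{-1}=0$. Apply (6) to the tails in round $l-1$ and to the heads in round $l$, and use convexity of $\mathcal N$. For $l=1$, use $w^0=v^0$ in place of the tail step. This gives
$$E_l\le\Big(\frac{1+\varkappa}{1-\varkappa}\Big)^2(E_{l-1}+2S).$$
For either start, $E_0\le c_1\rho S$. Applying (6) to the tails in round $L$ now yields
$$\|x_K^L\|^2\le c_1K(\rho+L)\,K^{c_1/A-\sqrt A}\,\Delta^2 .$$
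The claim follows for large $A$.

The data of the second run have Kullback–Leibler divergence at most $1/2$ from the data under $\zeta_0=0$. Their total variation distance is therefore at most $1/2$. By the claim, under at least one of $\zeta_0=0$ and $\zeta_0=\Delta\mathbf e$, the error is at least $\Delta/4$ with probability at least $1/4$. Hence $\mathcal E\ge c_0n\Delta^2$, which proves the lemma. ∎

## Appendix B. Reduction to a Cycle

In Theorems 3.1 and 3.2 we have $L=O(K\log K)$. By Lemma 1, $\mathcal E\to\infty$ uniformly over $\rho<K/\log^3K$. In Appendices B–D we may therefore assume
$$\rho\ge K/\log^3K,\qquad L=O(K\log K). \tag{7}$$
All estimates are uniform in this range.

### B.1 The error recursion

Let $x_k^l=\zeta_k^l-\zeta_0$, and let $d_k\in\{1,2\}$ be the degree of machine $k$. Subtracting consecutive optimality conditions of (2) gives
$$(d_kI+CC^\top)x_k^l=\frac{u_k^l-u_k^{l-1}}\rho+\sum_{j\sim k}\tilde x_j^l,\qquad u_k^l=g_k^l-H_kx_k^l\quad(l\ge1). \tag{8}$$
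Here $\tilde x_j^l=x_j^l$ if $j$ is a head, and $\tilde x_j^l=2x_j^{l-1}-x_j^{l-2}$ if $j$ is a tail. We set $u^0=0$ and $x^{-1}=x^0$. The input is $g_k^l=\Pi_k^\top\epsilon_k/m-\lambda\omega_k\circ\varsigma_k^l$, where $\varsigma_k^l\in[-1,1]^d$ is the subgradient selected by (2).

System (8) is linear in $(x^0,g)$, so we can split its solution into three parts.

- The *signal part* has initial value $-\zeta_0$ and no input. It is absent for the local start.
- The *noise part* has input $\Pi_k^\top\epsilon_k/m$. Its initial value is $0$ for the zero start and $\tilde\zeta_k-\zeta_0$ for the local start.
- The *penalty part* has initial value zero and the remaining input.

Put $i=K-k$, and extend all quantities evenly to the cycle $\mathbb Z/2N\mathbb Z$. The output sits at $i=0$, and the tails are the even sites. For an eigenvalue $h$ of $G$, the *cycle system* with scalar input $f$ is
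$$2x_i^l=\frac{u_i^l-u_i^{l-1}}\rho+\tilde x_{i-1}^l+\tilde x_{i+1}^l,\qquad u_i^l=h(f_i^l-x_i^l)\quad(l\ge1), \tag{9}$$
with the same conventions. For inputs in $C^\perp$, we run (9) along each eigenvector of $G$. Define
$$\tau=\frac h{h+2\rho},\qquad\theta=1-\tau,\qquad z_0=1-2\tau\theta,\qquad t=2\tau\theta L=(1+o(1))\frac{hL}\rho .$$
By (7), $\tau=\tilde O(1/K)$ and $t=\tilde O(1)$.

Below, $|\cdot|$ is the $L^2$ norm given $\Pi$, maximized over any omitted site index and over any omitted round index up to $L$.

**Lemma 2.** *The solution of (9) satisfies $|x|\le|x^0|+4\tau\sum_{l\le L}|f^l|$. If $x^0=0$ and $f$ is supported on two sites, then $|x|=\tilde O(|f|/K)$.*

*Proof.* System (9) is the differenced form of (4) on the cycle, with losses $h(x-f_i^l)^2/2$ and no zero-sum constraint. At a site with edges $e$ and $e'$,
$$x=\tau f+\theta(a_e+a_{e'})/2,\qquad a_e'=2\tau f+\theta a_{e'}-\tau a_e .$$
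Substituting backward in time expresses $x_i^l$ as a signed average over the paths of a persistent random walk, as in Kac (1974). The walk passes through a site with probability $\theta$ and turns back with probability $\tau$. At each variable $v$, it waits one round with probability $1/2$.

A visit to site $i$ in round $l$ contributes at most $2\tau|f_i^l|$, and the end of the path contributes at most $|x^0|$. There are at most two visits per round, which proves the first bound.

The expected number of turns is at most $2\tau L$. Between turns, the walk returns to a site only after $2N$ steps. The expected number of visits to a given site is thus $O(1+\tau L+L/K)=\tilde O(1)$, which proves the second bound. ∎

Put $\eta=m^{-1/2}+K^{-1}$. By (A2), $\eta\le K^{-1/2-c_0}$.

**Lemma 3.** *Let $x$ solve (8) with $x^0\in C^\perp$. Let $x^\circ$ solve the cycle system with the same initial values and input $G^{-1}Pg$. Then*
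$$|x-x^\circ|=\tilde O\big(\eta(|x^0|+|g|)\big),\qquad |x|=\tilde O(|x^0|+|g|).$$

*Proof.* Take the component of (8) along $C$. Since $p\ge2$, we have $d_k/(d_k+p)\le1/2$. Let $T_l$ and $T_l'$ be the largest values of $|(I-P)x_k^l|$ over tails and over heads, and put $\varphi_l=|u^l-u^{l-1}|/\rho$. Then
$$T_l'\le\varphi_l+T_{l-1}+\tfrac12T_{l-2},\qquad T_l\le\varphi_l+\tfrac12T_l'.$$
The roots of $z^2=z/2+1/4$ have modulus less than $0.9$. Hence
$$|(I-P)x^l|\le c_1\sum_{1\le l'\le l}0.9^{\,l-l'}\varphi_{l'}, \tag{10}$$
and in particular $|(I-P)x|=\tilde O((|g|+|x|)/K)$.

Next project (8) onto $C^\perp$ and double the two end equations. This shows that $Px$ solves the cycle system with the input $f$ given by
$$Gf_k=Pg_k-D_kPx_k-\frac2{d_k}PH_k(I-P)x_k+\mathbf 1_{k\in\{1,K\}}(Pg_k-GPx_k), \tag{11}$$
where $D_k=(2/d_k)P(H_k-H)P$. Lemma 2, (3) and (10) give
$$|x-x^\circ|=\tilde O(\eta(|g|+|x|)),\qquad |x^\circ|=\tilde O(|x^0|+|g|).$$
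Since $\tilde O(\eta)=o(1)$, the term containing $|x|$ can be absorbed. ∎

By Lemma 3, the penalty part is $\tilde O(\bar\lambda)$, uniformly in $\zeta_0$. The noise part is within $\tilde O(\eta m^{-1/2})=o(n^{-1/2})$ of its cycle version. For the local start, we may also replace $\tilde\zeta_k-\zeta_0$ by $G^{-1}P\Pi_k^\top\epsilon_k/m$, at a cost of $\tilde O(1/m)=o(n^{-1/2})$.

### B.2 Fourier modes and the variance

Fix $j$, and write $c=\cos\xi_j$ and $s=\sin\xi_j$. Suppose the input of (9) is $f^l\cos(\xi_ji)$ and the initial values are $X_0\cos(\xi_ji)$. The solution is then $X_l\cos(\xi_ji)$ on tails and $X_l'\cos(\xi_ji)$ on heads. For $l\ge2$,
$$\begin{aligned}X_l'&=\tau(X_{l-1}'+f^l-f^{l-1})+\theta c\,(2X_{l-1}-X_{l-2}),\\ X_l&=\tau(X_{l-1}+f^l-f^{l-1})+\theta c\,X_l',\end{aligned}\tag{12}$$
while $X_1'=\tau f^1+\theta cX_0$ and $X_1=\tau f^1+\theta cX_1'$.

The characteristic polynomial $(z-\tau)^2-\theta^2c^2(2z-1)$ has roots
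$$z_\pm=\tau+\theta^2c^2\pm\theta|c|\sqrt{\tau^2-\theta^2s^2}.$$
With $\alpha_\pm=L(1-z_\pm)$, we have
$$z_+z_-=z_0-\theta^2s^2,\qquad\alpha_++\alpha_-=t+2\theta^2s^2L,\qquad\alpha_+\alpha_-=\theta^2s^2L^2. \tag{13}$$
Since $N$ is odd, $c\ne0$. The roots are therefore real exactly when $\theta|s|\le\tau$, which holds for $\tilde O(1)$ indices $j$. For these indices,
$$s^2L=o(1),\qquad0<z_-\le z_+\le1,\qquad\alpha_+\ge\frac{\theta^2s^2L^2}{t+1}. \tag{14}$$
For all other indices, $|z_\pm|^L\le e^{-t/2}$.

In the cycle version of the noise part, the input does not depend on $l$. In direction $h$, the output is $\sum_{k=1}^K\beta_kf_k$, where the $f_k$ are independent and centered with variance $(1+o(1))\sigma^2/(mh)$. Put $V_h=K\sum_k\beta_k^2$. The noise part then satisfies
$$\Big(\frac n{\sigma^2}\,\mathbb E\|x_K^L\|_H^2\Big)^{1/2}=(1+o(1))\Big(\sum_{i=1}^{d-1}V_{h_i}\Big)^{1/2}+o(1). \tag{15}$$

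Let $A_j=\sum_k\beta_k\cos\{\xi_j(K-k)\}$ be the output for mode $j$. For every fixed $J$,
$$\frac12\sum_jA_j^2\le V_h\le\frac KN\sum_jA_j^2,\qquad V_h\ge(1-o(1))\sum_{|j|\le J}A_j^2 . \tag{16}$$
The first two bounds follow from Parseval's identity, which here reads $\sum_jA_j^2=N(\beta_1^2+\beta_K^2+\sum_k\beta_k^2)$. The third is Bessel's inequality, since the first $J+1$ cosine vectors are asymptotically orthogonal.

## Appendix C. Proof of Theorem 3.1

### C.1 The response to a decaying input

Let $0\le1-\nu=\tilde O(1/K)$. Let $F_j$ be the value of $X_L$ in (12) when $X_0=0$ and $f^l=\nu^{l-1}$. Taking generating functions gives
$$F_j=\frac1{2\pi\mathrm i}\oint\frac{\tau(z-1)\psi(z)\,z^{L-1}}{(z-z_+)(z-z_-)(z-\nu)}\,dz,\qquad\psi(z)=(1+\theta c)z-\tau, \tag{17}$$
where the contour encloses all poles. Let $R_j$ be the maximum of $1/2$ and the moduli of those of $z_+,z_-,\nu$ that are not cancelled by the factor $z-1$.

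Call $j$ *slow* if $\alpha_+$ is real and $0<\alpha_+<t/2-1$. Let $\mathcal S$ be the set of even slow indices with $c>0$.

**Lemma 4.**

(a) *Exclude the indices with $s=0$ when $\nu=1$. Then $|F_j|\le B_jR_j^L$, where $\sum_jB_j=\tilde O(1)$.*

(b) *If $\nu=z_0$, there are numbers $\varpi_j>0$, with $\varpi_j$ and $1/\varpi_j$ both $\tilde O(1)$, such that*
$$-\frac1N\sum_{j\ \rm even}F_j=\frac1K\sum_{j\in\mathcal S}\varpi_je^{-\alpha_+(j)}+\tilde O\Big(\frac{e^{-t/2}}K+\frac1{K^2}\Big).$$

*Proof.* (a) Integrate over $|z|=R_j+1/L$, where $|z|^{L-1}=O(R_j^L)$. If $s\ne0$, then on this circle $|z-1|/|z-\nu|=\tilde O(1)$, and
$$\frac1{|z-z_+||z-z_-|}\le\min\Big\{L,\frac2{|z_+-z_-|}\Big\}\Big(\frac1{|z-z_+|}+\frac1{|z-z_-|}\Big).$$
The last bracket has integral $O(\log2L)$. We may thus take
$$B_j=\tilde O\big(\tau\min\{L,|z_+-z_-|^{-1}\}\big).$$
If $s=0$, the pole $z_+=1$ cancels, and the same estimate gives $B_j=\tilde O(\tau L)$.

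Only $\tilde O(1)$ indices have $\theta|s|\le2\tau$. For the others, $|z_+-z_-|\ge|\sin2\xi_j|/2$, and the sum of $|\sin2\xi_j|^{-1}$ over them is $O(K\log K)$. This proves (a).

(b) An index that is not slow has $R_j^L=O(e^{-t/2})$, so (a) bounds the total contribution of such indices.

There are $\tilde O(1)$ slow indices. For each, move the contour to $|z|=1-\tau\theta+1/(2L)$. This circle encloses $z_-$ and $z_0$ but not $z_+$, and it is at distance at least $1/(2L)$ from all three. The integral over it is $\tilde O(e^{-t/2})$, as in (a). The residue at $z_+$ is
$$-\frac{\tau L\,\alpha_+}{(\alpha_--\alpha_+)(t-\alpha_+)}\,\psi(z_+)\,z_+^{L-1}.$$

Slowness gives $\tau L\ge1$, and both factors in the denominator are at least $1$. It also gives $K/L=\tilde O(1)$, so $1/\alpha_+=\tilde O(1)$ by (14). Hence the fraction is positive, and both it and its reciprocal are $\tilde O(1)$. Moreover, $z_+^{L-1}=(1+o(1))e^{-\alpha_+}$.

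Finally, $\psi(z_+)\to2$ if $c>0$, whereas $\psi(z_+)=O(\tau+s^2)=\tilde O(1/K)$ if $c<0$. This proves (b). ∎

### C.2 The bias

Let $R$ be the largest $R_j$, taken over all $j$ and all pairs of eigenvalues of $G$, one defining (12) and the other defining $\nu=z_0$. Note that $R\le1$.

**Lemma 5.** *Let $\mathbf e$ be a unit eigenvector of $G$ with eigenvalue $h$, and let $\zeta_0=-\mathbf e$. The signal part satisfies*
$$x_K^L=\Big(e^{-t}+\frac1K\sum_{j\in\mathcal S}\varpi_je^{-\alpha_+(j)}\Big)\mathbf e+o(e^{-t})+\tilde O\big(n^{-1/2}R^L+\eta^2\big). \tag{18}$$

*Proof.* For $c=1$, $X_0=1$ and $f=0$, recursion (12) gives
$$X_l=\theta^2z_0^{l-1},\qquad X_1'=\theta,\qquad X_l'=\theta(z_0-\tau)z_0^{l-2}\quad(l\ge2).$$
By Lemma 3, $x_k^l=z_0^{l-1}\mathbf e+\tilde O(\eta)$ for all $k$ and all $l\ge1$. Therefore $\varphi_1=\tilde O(1/K)$ and $\varphi_l=\tilde O(\eta/K)$ for $l\ge2$. By (10),
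$$|(I-P)x^l|=\tilde O\big((\eta+0.9^l)/K\big). \tag{19}$$

In (11), drop the term containing $(I-P)x$, and replace $Px_k^l$ by $z_0^{l-1}\mathbf e$. By Lemma 2, these changes alter the output by $\tilde O(\eta/K+m^{-1/2}\eta)=\tilde O(\eta^2)$. Up to this error, $Px_K^L$ is the sum of three terms.

- The initial value contributes $\theta^2z_0^{L-1}\mathbf e=(1+o(1))e^{-t}\mathbf e$.
- The input $-z_0^{l-1}G^{-1}D_k\mathbf e$ has spatial Fourier coefficients $\tilde O(n^{-1/2})$, by (3). By Lemma 4(a), it contributes $\tilde O(n^{-1/2}R^L)$.
- The input from the two ends is $-z_0^{l-1}\mathbf 1_{i\in\{0,N\}}\mathbf e$. Since $\mathbf 1_{i\in\{0,N\}}=N^{-1}\sum_{j\ \rm even}\cos(\xi_ji)$, Lemma 4(b) gives its contribution.

Now add (19) at $l=L$, noting that $0.9^L\le e^{-t/2}$. The arithmetic–geometric mean inequality gives $\tilde O(e^{-t/2}/K)\le o(e^{-t})+\tilde O(K^{-2})$. This yields (18). ∎

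### C.3 The threshold

Since $2<b<4$, we have $\eta^2\le n^{-1/2}K^{-c_0}$. Put
$$\alpha_*=\Big(\frac b2-1\Big)\log K,\qquad t_*=\frac{\kappa b}2\log K .$$
Then $\alpha_*<t_*/2$, and the definition of $L_*$ is equivalent to
$$(2\pi L_*/K)^2=\alpha_*(t_*-\alpha_*). \tag{20}$$

*Proof of part 1.* Let $L\le(1-\delta)L_*$, and suppose that $\mathcal E(L,\rho)$ stays bounded along a subsequence. The noise part is centered, and the penalty part is $\tilde O(n^{-1/2})$. Hence the signal part is $\tilde O(n^{-1/2})$.

All leading terms in (18) are positive. For every eigenvalue it follows that
$$e^{-t}=\tilde O(n^{-1/2}),\qquad e^{-\alpha_+(j)}=\tilde O(Kn^{-1/2})\quad(j\in\mathcal S). \tag{21}$$
Applying the first bound at $h_1$ shows that $t\ge(1-o(1))t_*$ at $h_{d-1}$.

Take $h=h_{d-1}$ and $j=2$. By (13), the numbers $\alpha_\pm$ solve
$$\alpha\{t+o(1)-\alpha\}=(1+o(1))(2\pi L/K)^2 .$$
At $\alpha=0$, the left side is the smaller one. At $\alpha=(1-\delta)\alpha_*$, the left side is at least $(1-\delta-o(1))\alpha_*(t_*-\alpha_*)$. By (20), the right side is at most $((1-\delta)^2+o(1))\alpha_*(t_*-\alpha_*)$.

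The roots are therefore real, and
$$0<\alpha_+\le(1-\delta)\alpha_*<t/2-1 .$$
Thus $2\in\mathcal S$ and $e^{-\alpha_+(2)}\ge K^{1+c_0}n^{-1/2}$. This contradicts (21).

*Proof of part 2.* For $\rho=\rho_*$, every eigenvalue satisfies
$$(\ell-o(1))\tfrac12\log n\le t\le(\ell+o(1))t_* .$$
In particular, $e^{-t}\le n^{-1/2}K^{-c_0}$.

Every $j\in\mathcal S$ has $|s|\ge\sin(2\pi/N)$. By (13) and (20),
$$\alpha_+\{t+o(1)-\alpha_+\}\ge(1-o(1))\,\ell\alpha_*(\ell t_*-\ell\alpha_*).$$
The function $\alpha\mapsto\alpha(\ell t_*-\alpha)$ is strictly increasing on $[0,\ell t_*/2]$. Hence $\alpha_+\ge(\ell-o(1))\alpha_*$, and $e^{-\alpha_+}/K\le n^{-1/2}K^{-c_0}$.

By (14), every real mode with $s\ne0$ has $\alpha_+\ge c_0\log K$. Consequently $R^L\le K^{-c_0}$. By (18) and linearity, the signal part is $o(n^{-1/2})$ uniformly over $\|\zeta_0\|\le1$. So is the penalty part.

For the noise part, $A_j=F_j$ with $\nu=1$. Lemma 4(a) gives $\sum_{j\ne0,N}|A_j|\to0$. Also,
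$$A_0=1-\theta^2z_0^{L-1}\to1,\qquad A_N=\tau^2z_0^{L-1}\to0 .$$
By (16), $V_h\to1$ for every eigenvalue, and (15) completes the proof. ∎

## Appendix D. Proof of Theorem 3.2

There is no signal part, and the penalty part is $o(n^{-1/2})$. By (15), it suffices to study $V_h$. Solving (12) with $f^l=X_0=1$ gives
$$A_j=\frac{z_+^L+z_-^L}2+\tau\theta c\,\frac{z_+^L-z_-^L}{z_+-z_-}, \tag{22}$$
with the limiting value at a double root.

*Low frequencies.* Suppose $t\ge c_0\log K$, and fix $j$. By (13), the roots are real, with
$$\alpha_+=\frac{(\pi jL/K)^2}t+o(1),\qquad\alpha_-\sim t,\qquad z_+-z_-\sim2\tau\theta .$$
Therefore
$$A_j=\exp\{-(\pi jL/K)^2/t\}+o(1),\qquad A_{N+j}=o(1). \tag{23}$$

*Upper bound.* Fix $\delta>0$, and choose $\rho$ so that $h_1L/\rho=(\frac12+\delta)\log K$. Formula (22) gives $|A_j|\le(1+t)|z_+|^{L-1}$ for every $j$. We split the indices into three groups.

- By (13), the nonreal modes contribute $\tilde O(e^{-t}(1+K/\sqrt L))=o(1)$ to $\sum_jA_j^2$.
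- The $\tilde O(1)$ real modes with $\alpha_+\ge t/4$ contribute $\tilde O(e^{-t/2})=o(1)$.
- The remaining modes have $z_+-z_-\ge\tau\theta$. By (14), they satisfy $|A_j|\le2z_+^L\le2\exp\{-c_0\operatorname{dist}(j,N\mathbb Z)^2\}$.

Dominated convergence, (23) and (16) now give
$$V_h\to\vartheta\Big(\frac{2\pi^2\ell^2h_1}{(\frac12+\delta)h}\Big).$$
Letting $\delta\downarrow0$ proves the upper bound.

*Lower bound.* Fix $\delta\in(0,\frac12)$ and any sequence of parameters satisfying (7). After passing to a subsequence, one of two cases holds.

First, suppose that $t\ge(\frac12-\delta)\log K$ at $h_1$. Apply (23) and the last bound in (16), and let $J\to\infty$. For every eigenvalue,
$$\liminf V_h\ge\vartheta\Big(\frac{2\pi^2\ell^2h_1}{(\frac12-\delta)h}\Big).$$

Second, suppose that $t<(\frac12-\delta)\log K$ at $h_1$, and work in that direction. Put $J=\lceil K/\sqrt L\rceil$. For $J\le j\le4J$, we have $\xi_j\asymp L^{-1/2}$ and $\tau=O(L^{-1}\log K)$. The roots are nonreal, and $|z_+|^L\ge c_0e^{-t/2}$. Moreover,
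$$\tan(\arg z_+)=\{1+O(\tau+\tau^2/\xi_j^2)\}\tan\xi_j ,$$
so $L\arg z_+=L\xi_j+o(1)$. The second term of (22) is $O(\tau/\xi_j)|z_+|^L$. Hence
$$A_j=|z_+|^L\{\cos(L\xi_j)+o(1)\}.$$
Since $\cos^2x+\cos^22x\ge7/16$, we obtain $A_j^2+A_{2j}^2\ge c_0e^{-t}$ for $J\le j\le2J$. By (16),
$$V_{h_1}\ge c_0Je^{-t}\ge c_0K^\delta/(\log K)^{1/4}\to\infty .$$

Letting $\delta\downarrow0$ completes the proof. ∎

## Appendix E. Proof of Theorem 3.3

Divide the optimality conditions and the multipliers by $M$. Each update then solves a linear system with matrix $l(l+1)(d_kI+CC^\top)+H_k/M$. The output error is linear in the initial errors and in the vectors $\Pi_k^\top\epsilon_k/m$.

As $M\to\infty$, the coefficients of this linear map converge, uniformly over $0\preceq H_k\preceq h_+I$. Choose $M$ so large that each is within $K^{-2}$ of its limit. Replacing them by their limits changes the output by $o(n^{-1/2})$ in $L^2$.

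In the limit, the losses disappear, the iterates stay in $C^\perp$, and the even extension to the cycle is exact. The two multipliers at each tail cancel after every round. In mode $j$, let $S_l$ be the amplitude of $(2/d_k)(\gamma_{k-1}^l-\gamma_k^l)$ on the heads. With $\rho_l=l(l+1)$,
$$X_l'=cX_{l-1}+\frac{S_{l-1}}{2\rho_l},\qquad X_l=cX_l',$$
$$S_l=S_{l-1}+2\rho_l(cX_l-X_l')=2\rho_lc\,(X_l-X_{l-1}).$$
For $X_0=1$, this gives $X_1=c^2$ and $(l+2)X_{l+1}=c^2\{(2l+2)X_l-lX_{l-1}\}$. The solution is
$$X_l=c^l\,\frac{\sin\{(l+1)\xi_j\}}{(l+1)\sin\xi_j}.$$

At $l=N-1=K-2$, this vanishes for every $j$ except $j=0$ and $j=N$, where it equals one. The output is therefore the average of the initial values over the $N$ tails of the cycle:
$$\frac1N\Big(\sum_{k\le K-2}\tilde\zeta_k+\frac{\tilde\zeta_{K-1}+\tilde\zeta_K}2\Big).$$
The $\tilde\zeta_k$ are independent and unbiased. By (3), each has covariance $(1+o(1))\sigma^2G^{-1}/m$ on $C^\perp$. Hence the relative risk tends to one. ∎
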